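\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Approximate Privacy in Two-Bidder Auctions:\\ Tradeoffs with Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auction protocol that communicates little must reveal more than its outcome. Feigenbaum, Jaggard, and Schapira measured this loss by the \emph{privacy-approximation ratio} (PAR). For the $2^{nd}$-price auction with two uniformly distributed $k$-bit values, they obtained average-case PAR $\Theta(1+g)$ with $O(k+2^{k-g})$ bits, and they conjectured that their upper bounds extend to every distribution.

We determine the tradeoff for deterministic two-bidder protocols with a budget of $C=2^{k-g}$ bits, whenever $c_0k\le C\le 2^k/c_0$ for an absolute constant $c_0$. The optimal worst-case PAR is $\Theta(2^{g/2})$, which improves the lower bound of Ada \emph{et al.} When the protocol may depend on the distribution, the optimal average-case PAR is $\Theta(g)$ for the hardest distribution with independent values, and it is $2^{\Theta(\sqrt{g\log g})}$ for the hardest distribution overall. Thus, for communication-efficient auctions, the conjecture is true for independent values and false for correlated ones. For the millionaires problem, it fails even with unlimited communication: the optimal subjective PAR is $\Theta(2^{k/2})$, both in the worst case and for the hardest distribution.
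\end{abstract}

\section{Introduction}

The winner of a $2^{nd}$-price auction pays the losing bid, so the seller has no need to learn how much more he would have paid. The ascending English auction keeps this secret perfectly, but it takes exponentially many steps in the length of the bids. Brandt and Sandholm~\cite{BS} showed that perfect privacy always has this cost. It is therefore natural to ask how much privacy a shorter protocol can retain.

Feigenbaum, Jaggard, and Schapira~\cite{FJS} made the question precise. Their privacy-approximation ratio (PAR) compares the number of inputs consistent with the outcome to the number consistent with the whole conversation. For two bidders with uniformly distributed $k$-bit values, their bounded-bisection auction uses $O(k+2^{k-g})$ bits and has average-case PAR $\Theta(1+g)$. They also gave worst-case lower bounds of $2^{k/2}$ for bisection-type auctions and for the millionaires problem, and they conjectured that an average-case PAR linear in $k$ is achievable for every distribution. We study these questions for arbitrary deterministic protocols and arbitrary distributions.

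\subsection{Our Approach}

Suppose that two bids lie between \$0 and \$99, that bidder $1$ announces his tens digit, and that bidder $2$ announces his units digit. Each bidder is still hidden among ten values, but only one value remains possible for both. A tenfold loss for each bidder has reduced the number of possible ties a hundredfold. Our worst-case protocol applies this idea at every scale, and an area argument shows that nothing does better.

In the average case, we use \emph{decoys}: high values that imitate the messages of lower ones, so that the winner's conversation remains consistent with many values. Decoys are themselves possible inputs and need protection too. For independent values, this costs only a constant factor. Correlated values may be close to each other at any of many scales, and we show that the losses incurred at these scales multiply.

\subsection{Our Findings}

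\begin{thm}[Privacy versus communication]\label{thm:main}
There is an absolute constant $c_0$ such that the following holds. Let $c_0k\le C\le 2^k/c_0$, and write $C=2^{k-g}$. Let $P$ range over the deterministic protocols of cost at most $C$ for the $2^{nd}$-price auction with two $k$-bit values. Write $\mathsf{PAR}(P)$ for the worst-case objective PAR and $\mathsf{PAR}_D(P)$ for the average-case objective PAR under a distribution $D$. Then
\begin{align*}
\min_P\ \mathsf{PAR}(P)&=\Theta(2^{g/2}),\\
\sup_{D=\mu\times\nu}\ \min_P\ \mathsf{PAR}_D(P)&=\Theta(g),\\
\sup_{D}\ \min_P\ \mathsf{PAR}_D(P)&=2^{\Theta(\sqrt{g\log g})}.
\end{align*}
All implied constants are absolute. The same bounds hold for subjective PARs.
\end{thm}

The second line extends the bounded-bisection tradeoff of~\cite{FJS} from the uniform distribution to all product distributions and shows that it is optimal for that class.

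The English auction has PAR $1$, so the conjecture of~\cite{FJS} is of interest for auctions only when communication is limited. With $O(k)$ bits, it holds for independent values. For correlated values, the best guarantee with polynomially many bits is $2^{\Theta(\sqrt{k\log k})}$, and PAR $O(k)$ can require $2^{k-O(\log^2k/\log\log k)}$ bits.

For the millionaires problem, we give a distribution under which every protocol has average-case subjective PAR at least $2^{k/2}/4$. We also give a protocol with worst-case subjective PAR at most $15\cdot2^{k/2}$, so the worst-case bound of~\cite{FJS} is tight up to a constant factor.

\subsection{Related Work}

\subsubsection{Bounds on PARs}

PARs build on Kushilevitz's study of perfect privacy~\cite{K92}. The work closest to ours is that of Ada, Chattopadhyay, Cook, Fontes, Kouck\'y, and Pitassi~\cite{Ada}, who proved two lower bounds for arbitrary two-bidder protocols.

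In the worst case, they showed that a PAR below $2^{p-2}$, where $2\le p\le k/4$, requires $\Omega(k2^{k/(4p)})$ bits. We obtain the tight bound $\Theta(2^{k-2p})$ in this range. For protocols of polynomial cost, their result gives PAR $2^{\Omega(k/\log k)}$, and ours gives $2^{k/2}/\mathrm{poly}(k)$.

Under the uniform distribution, they showed that cost $C$ forces average-case PAR $\Omega(k/\log(C/k))$. That distribution is far from the hardest. At $C=2^{k/2}$, their bound is a constant, whereas ours are $\Theta(k)$ for independent values and $2^{\Theta(\sqrt{k\log k})}$ for correlated ones.

For non-uniform distributions, Ada \emph{et al.} measure regions by probability mass instead of cardinality. Kerenidis, Lauri\`ere, and Xiao~\cite{KLX} develop the relation between PARs and information cost further. The mass-based PAR is at most $k+1$ for the bisection auction~\cite{GHMV} under every distribution, because that auction cuts each ideal region into at most $k+1$ parts. We use the cardinality-based definition, for which the conjecture was made. Comi, DasGupta, Schapira, and Srinivasan~\cite{Comi} use this definition to study tiling functions under nearly uniform distributions.

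\subsubsection{Techniques}

Expressing average-case PAR by counting rectangles goes back to~\cite{FJS}, and following the diagonal of the input space through a protocol is central to~\cite{Ada}. Our protocol for independent values uses the alphabetic code of Gilbert and Moore~\cite{GM}. Comparing numbers by hashing their prefixes is familiar from randomized protocols for greater-than~\cite{Nisan}. Testing a triangular matrix against the Hilbert kernel, as we do at each scale of the correlated lower bound, is classical; see Kwapie\'n and Pe\l czy\'nski~\cite{KP}.

\subsection{Paper Outline}

Section~\ref{sec:model} gives the definitions and a subroutine used by all of our protocols. Section~\ref{sec:mp} treats the millionaires problem. Section~\ref{sec:auction} proves Thm.~\ref{thm:main}, and Sec.~\ref{sec:discussion} lists open questions.

\section{Protocols and Privacy-Approximation Ratios}\label{sec:model}

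\subsection{Communication Model}

Throughout, $N=2^k$, and $\log$ is taken to base $2$. Party $1$ holds an integer $x\in[0,N)$, the \emph{row}, and party $2$ holds an integer $y\in[0,N)$, the \emph{column}.

A deterministic protocol is a binary tree. Each node has a nonempty rectangle $A\times B$ of inputs that reach it, with \emph{sides} $A$ and $B$, and we identify the node with this rectangle. At an internal node, one party splits his side in two. The function being computed is constant on every leaf. The \emph{cost} is the depth of the tree; we do not charge for a final announcement of the outcome.

Two nodes are \emph{incomparable} if they are distinct and neither is an ancestor of the other. Their rectangles are then disjoint. An \emph{antichain} is a set of pairwise incomparable nodes.

\subsection{Worst-Case and Average-Case PARs}

\begin{definition}[PARs~\cite{FJS}]
Let $R^P(x,y)$ be the leaf of $P$ containing $(x,y)$. Let the \emph{ideal region} $R^I(x,y)$ be the set of all inputs with the same outcome as $(x,y)$. Put
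\[
\rho(x,y)=\frac{|R^I(x,y)|}{|R^P(x,y)|}.
\]
The worst-case and average-case \emph{objective} PARs are $\mathsf{PAR}(P)=\max\rho$ and $\mathsf{PAR}_D(P)=\E_D[\rho]$. The PARs \emph{with respect to party $i$} are defined in the same way, after restricting both regions to the inputs in which $i$ has his actual value. The \emph{subjective} PAR is the larger of the PARs with respect to the two parties.
\end{definition}

\subsection{The Compressed English Auction}

In both of our problems, party $1$ wins if $x\ge y$, and party $2$ wins otherwise. We say that the winner's value \emph{beats} the loser's.

Given a rectangle $A\times B$, list the members of $A$ and $B$ together in increasing order. A common value is listed twice, with party $2$'s copy first. A \emph{run} is a maximal stretch of the list that belongs to one party. To \emph{finish} on $A\times B$, we visit the runs in increasing order and ask the owner of each whether his value lies in it. The first party to say yes reveals his value. The other party has then excluded exactly his earlier runs, which gives the following.

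\begin{obs}\label{obs:finish}
Finishing costs at most $k$ plus the number of runs. It determines the winner and the loser's value. The winner's side of the resulting leaf consists of all values on his side of $A\times B$ that beat the loser's value.
\end{obs}

\section{The Millionaires Problem: Bounds on PARs}\label{sec:mp}

\subsection{Problem Specification}

In the millionaires problem, the outcome is the identity of the winner. Each of the two subjective ratios at $(x,y)$ has the size of one side of the leaf as its denominator. The numerator is at most $N-\min(x,y)$ for the winner's side and at most $\max(x,y)+1$ for the loser's side.

\subsection{Subjective PARs}

\begin{thm}[An average-case lower bound]
Let $k\ge2$, and let $D$ be uniform on $\{(t,t):N/4\le t<3N/4\}$. Every protocol for the millionaires problem has average-case subjective PAR at least $2^{k/2}/4$ under $D$.
\end{thm}

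\begin{proof}
Let $A_t\times B_t$ be the leaf containing $(t,t)$. These leaves are distinct, because a rectangle containing $(s,s)$ and $(t,t)$ with $s<t$ also contains $(s,t)$, where party $2$ wins. Their average area under $D$ is therefore at most $2N$.

The two ratios at $(t,t)$ are $(t+1)/|B_t|$ and $(N-t)/|A_t|$, and $(t+1)(N-t)\ge N^2/8$. By the AM--GM inequality and Jensen's inequality, the mean of the two average-case PARs is at least
\[
\frac{N}{\sqrt8}\,\E_D\big[(|A_t||B_t|)^{-1/2}\big]\ge\frac{N}{\sqrt{16N}}=\frac{\sqrt N}{4}.\qedhere
\]
\end{proof}

\begin{thm}[A matching worst-case upper bound]
Some protocol for the millionaires problem has worst-case subjective PAR at most $15\cdot 2^{k/2}$.
\end{thm}

\begin{proof}
For $k\le7$, any protocol will do. Otherwise, let $m=2^{\lceil k/2\rceil}$, so that $16m\le N\le m^2$. A side with at least $m$ members gives a ratio of at most $m$.

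Cut $[0,N)$ into consecutive blocks of length $m$. Party $1$ announces the parity of the index of his block; call the blocks of that parity \emph{active}. Choose $e\in\{2m,3m\}$ and $e'\in\{N-2m,N-3m\}$ so that $[e-m,e)$ and $[e',e'+m)$ are inactive. Party $2$ announces which of three cases holds.

\emph{Case I: $y<e$.} Party $1$ says whether $x<e+m$. If not, he wins, and both sides have at least $m$ members. If so, we finish. The winner's side then contains $[e,e+m)$ or $[e-m,e)$, and the numerator for the loser's side is at most $4m$.

\emph{Case II: $y\ge e'$.} Party $1$ says whether $x\ge e'-m$. If not, he loses, and both sides have at least $m$ members. If so, we visit the runs in decreasing order until someone says yes. The loser's side then contains $[e'-m,e')$ or $[e',e'+m)$, and the numerator for the winner's side is at most $4m$.

\emph{Case III: $e\le y<e'$.} Party $2$ announces $y\bmod 2m$. His remaining values $y_1<\dots<y_n$, with $y_0=0$ and $y_{n+1}=N$, define intervals $[y_i,y_{i+1})$ of lengths between $2m$ and $5m$. Party $1$ announces the index $i$ of his interval, which leaves him at least $m$ values. Party $2$ then announces the winner. If he loses, his side has $i\ge1$ members, and its numerator is at most $5m(i+1)$. If he wins, his side has $n-i\ge1$ members, and its numerator is at most $5m(n-i+1)$.

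Every ratio is thus at most $10m\le15\cdot2^{k/2}$.
\end{proof}

\section{$2^{nd}$-Price Auctions: Bounds on PARs}\label{sec:auction}

\subsection{Problem Specification}

The outcome of the auction is the winner together with the \emph{price} $\min(x,y)$. There are $2N-1$ outcomes, so every protocol costs at least $k$. The ideal regions with price $t$ are
\[
[t,N)\times\{t\}\qquad\text{and}\qquad\{t\}\times[t+1,N).
\]
Both have size at least $N/2$ when $t<N/2$. Consequently, for an input with price below $N/2$ in a node $A\times B$,
\begin{equation}\label{eq:side}
\rho(x,y)\ge\frac{N}{2|A|}\ \text{ if }x\ge y,\qquad
\rho(x,y)\ge\frac{N}{2|B|}\ \text{ if }x<y.
\end{equation}
We write $n(t)$ for the number of leaves with price $t$. Note that the sum of $\rho$ over a leaf equals the size of the ideal region containing that leaf.

At each input, the ratio with respect to the winner is $1$, and the ratio with respect to the loser is $\rho$. The subjective PAR therefore equals the objective PAR in the worst case and is within a factor of $2$ of it on average. From now on, we consider only objective PARs.

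\subsection{Worst-Case PARs}

Partition the values into \emph{bands} $I_0=\{N-1\}$ and
\[
I_j=\{x:2^{j-1}<N-x\le2^j\},\qquad 1\le j\le k.
\]
Bands of smaller index contain higher values, and $|I_j|=2^{j-1}$ for $j\ge1$.

\begin{thm}[The worst-case tradeoff]\label{thm:worst}
For every $\alpha\ge1$, an auction protocol with worst-case PAR at most $\alpha$ costs at least $2^k/(8\alpha^2)$. Some such protocol costs $O(k+2^k/\alpha^2)$.
\end{thm}

\begin{proof}
\emph{Lower bound.} The $N/2+1$ inputs $(t,t)$ with $0\le t\le N/2$ lie in distinct leaves. Hence exactly $N/2$ nodes have such an input in both children; call these nodes \emph{branching}. A branching node $A\times B$ contains $(s,s)$ and $(s,t)$ for some $s<t\le N/2$. By~(\ref{eq:side}), both of its sides have size at least $N/(2\alpha)$.

The lowest branching nodes are disjoint rectangles, so there are at most $4\alpha^2$ of them. Every branching node lies on the path from the root to one of these. Some path therefore contains at least $N/(8\alpha^2)$ branching nodes.

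\emph{Upper bound.} If $\alpha<2$, finish at the root. Otherwise, let $m$ be the largest power of $2$ not exceeding $\min(\alpha/2,N)$. Divide each bidder's values into $m$ classes. Bidder $2$'s classes are the residues modulo $m$. For bidder $1$, give each class one of the top $m$ values. Then cut every remaining band into $m$ equal intervals, and give each class one of them. Both bidders announce their classes, and we finish.

Whenever $m\le2^j\le N$, each class contains exactly $2^j/m$ of the top $2^j$ values. It therefore contains at least $n/(2m)$ of the top $n$ values for $m\le n\le N$. In an ideal region of size $n$, the winner's value ranges over the top $n$ values. So Obs.~\ref{obs:finish} gives $\rho\le2m\le\alpha$ if $n\ge m$, and $\rho\le n<m$ otherwise.

Bidder $1$'s class consists of at most $k+1$ intervals of total length $N/m$. An interval of length $\ell$ contains at most $\ell/m+1$ values of bidder $2$'s class. Bidder $1$ thus owns at most $N/m^2+2(k+1)$ runs. Runs alternate between the bidders, so the cost is $O(k+N/m^2)=O(k+N/\alpha^2)$.
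\end{proof}

\subsection{Decoys}

Both average-case protocols begin with an \emph{opening}, which has an integer parameter $M\ge1$. In each band $I_\ell$, fix disjoint subsets $I_\ell^i$ of size $2^{\ell-1-i}$, for $1\le i<\ell$. For $3M\le j\le k$, put
\[
J_j=\bigcup_{i=1}^M I^i_{j-2i+1}.
\]
The sets $J_j$ are pairwise disjoint. Bidder $1$ announces the parity of the index of his band. Then, for $j=k,k-1,\dots,3M$, we do the following.
\begin{itemize}
\item If $j$ does not have the announced parity, ask bidder $2$ whether $y\in I_j$. If so, finish.
\item If $j$ has the announced parity, ask bidder $2$ whether $y\in I_j\cup J_j$. If so, the opening ends in \emph{duel $j$}. If not, ask bidder $1$ whether $x\in I_j$, and finish if it is.
\end{itemize}
If the loop is empty or runs to completion, both bidders reveal their values.

\begin{lem}[The opening]\label{lem:opening}
The opening costs $O(k)$. Every input that does not reach a duel has $\rho\le8^M$. In duel $j$, every input has an ideal region of size at most $2^j$, and the rectangle is
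\[
(I_j\cup X_1\cup\dots\cup X_M)\times(I_j\cup Y_1\cup\dots\cup Y_M).
\]
Here $X_1>Y_1>X_2>\dots>X_M>Y_M>I_j$ elementwise, and each $X_p$ and $Y_p$ has at least $2^j/8^M$ members.
\end{lem}

\begin{proof}
At the start of step $j$, both values lie in bands of index at most $j$, so the ideal region has size at most $2^j$. Each bidder's side still contains all such bands of the announced parity. If we finish during step $j$, there are two runs, and the winner's side contains $I_{j-1}$ or $I_{j-2}$. Hence $\rho\le8$. If both bidders reveal their values, the ideal region has size at most $2^{3M}$. The cost bound follows as well.

In duel $j$, put $i=M+1-p$, $Y_p=I^i_{j-2i+1}$, and $X_p=I_{j-2i}$. Add bidder $1$'s remaining higher values to $X_1$. Then $|Y_p|=2^{j-3i}$ and $|X_p|\ge2^{j-2i-1}$, and the sets are ordered as claimed.
\end{proof}

We call $X_p$ and $Y_p$ the bidders' \emph{layers of index $p$}, and we call their members \emph{decoys}. Within a duel, we use public coins, which we later fix. A value is \emph{consistent} with a conversation if its owner would have sent the same messages had he held it.

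\begin{lem}[Hiding among decoys]\label{lem:hide}
Fix an input in a duel and a layer of the winner. If his value is a decoy, let this be the layer containing it. Condition on coins that determine the conversation before we finish. Suppose that the members of the layer other than the winner's value are then consistent independently, each with probability at least $\varphi$. Then the conditional expectation of $\rho$ is at most $8^M/\varphi$.
\end{lem}

\begin{proof}
Every member of the layer beats the loser's value. By Obs.~\ref{obs:finish}, the winner's side of the leaf contains his own value and all consistent members. If the layer has $n$ members, the expectation of $\rho$ is therefore at most
\[
2^j\,\E\left[\frac1{1+\mathrm{Bin}(n-1,\varphi)}\right]
=2^j\,\frac{1-(1-\varphi)^n}{n\varphi}\le\frac{8^M}{\varphi}.\qedhere
\]
\end{proof}

\subsection{Average-Case PARs for Independent Values}

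\begin{thm}[An upper bound for independent values]\label{thm:ind-up}
For every product distribution and every integer $0\le g\le k$, some auction protocol of cost $O(k+2^{k-g})$ has average-case PAR at most $8(1+49g)$.
\end{thm}

\begin{proof}
Run the opening with $M=1$. Conditioned on duel $j$, the input has a product distribution $\mu\times\nu$. (If the duel has probability zero, choose $\mu$ and $\nu$ arbitrarily.) For $t\in I_j$, set
\[
\lambda(t)=\frac13\Big(\mu(t)+\nu(t)+\frac1{|I_j|}\Big),\qquad
\phi(t)=\frac{\lambda(t)}2+\sum_{s\in I_j,\,s<t}\lambda(s).
\]
The \emph{label} of $t$ consists of the first $g$ binary digits of $\phi(t)\in(0,1)$. Each decoy receives an independent, uniformly random $g$-bit label.

Call a string \emph{open} if it is a prefix of the labels of at least two values of $I_j$. For an open string of length $d$, these values form an interval $[s,t]$ with $s<t$, and
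\begin{equation}\label{eq:open}
\lambda([s,t])\le2(\phi(t)-\phi(s))\le2^{1-d}.
\end{equation}
The bidders exchange their labels, one digit each at a time. They continue while the two prefixes sent so far are equal, open, and shorter than $g$. Then we finish.

If the final prefixes differ, the bidders' remaining values in $I_j$ form disjoint intervals. If the prefixes are equal and not open, each bidder has at most one such value. Otherwise, each has at most $6\cdot2^{-g}|I_j|$ such values, by~(\ref{eq:open}). The decoys add at most two runs, so the cost is $O(k+2^{k-g})$ for every choice of labels.

Let $T$ be the number of digits that each bidder sends. Over the random input and labels, the two bidders' labels are independent. Each begins with a given open string of length $d$ with probability at most $7\cdot2^{-d}$: values in $I_j$ contribute at most $6\cdot2^{-d}$ by~(\ref{eq:open}), and decoys contribute at most $2^{-d}$. Hence $\Pr[T>d]\le49\cdot2^{-d}$, and
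\[
\E[2^T]=1+\sum_{d=0}^{g-1}2^d\Pr[T>d]\le1+49g.
\]
Given the input and its two labels, Lemma~\ref{lem:hide} applies with $\varphi=2^{-T}$. So $\E[\rho]\le8(1+49g)$ in every duel, while $\rho\le8$ outside the duels. Some fixed choice of labels attains the bound.
\end{proof}

\begin{thm}[A lower bound for independent values]\label{thm:ind-low}
For all integers $2\le g\le k$, there is a distribution $\mu$ such that every auction protocol of cost at most $2^{k-g}$ has average-case PAR at least $(g-5)/64$ under $\mu\times\mu$.
\end{thm}

\begin{proof}
Let $W=2^{k-\lceil g/2\rceil}\le N/2$, and let $\mu$ be the equal mixture of the uniform distributions on $[0,W)$ and $[0,N)$. Let $K$ be the average-case PAR. We may assume that $K\le N/(32W)$, since otherwise the bound holds.

An input with price below $W$ has probability at least $1/(4WN)$, and the sum of $\rho$ over its leaf is at least $N/2$. Thus $\sum_{t<W}n(t)\le8KW$. Inputs in $[0,W)^2$ have probability at least $1/(4W^2)$, so at most $8KW^2/N\le W/4$ leaves lie entirely in that square. There is therefore a set $S\subseteq[0,W)$ with $|S|\ge W/2$ such that, for each $t\in S$, we have $n(t)\le32K$, and no leaf with price $t$ lies in $[0,W)^2$.

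Call a node \emph{rich} if it contains $(s,s)$ and $(s',s')$ for some $s<s'$ in $S$. A rich node contains the leaves of $(s,s)$ and $(s,s')$, so each of its sides has a value of at least $W$. Call a node a \emph{fork} if both of its children are rich.

Let $t\in S$. At a fork on the path to $(t,t)$, the child off the path retains row $t$ or column $t$. Being rich, it contains a leaf with price $t$. These children are disjoint, so the path has at most $32K$ forks.

If $|S|\ge2$, we can recover $t$ from the directions taken at these forks (padded to length $\lfloor32K\rfloor$), the depth of the last rich node on the path, and the direction taken at that node. Indeed, at each earlier node that is not a fork, the path enters the unique rich child. Hence
\[
W/2\le|S|\le2^{32K}\cdot2^{k-g}\cdot2,
\]
which also holds if $|S|=1$. It follows that $32K\ge\lfloor g/2\rfloor-2\ge(g-5)/2$.
\end{proof}

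\subsection{Average-Case PARs for Correlated Values}

\subsubsection{The upper bound}

We compare the low-order bits in blocks, beginning with the least significant block. Random masks make most of these comparisons end quickly. Once the decisive bit has been found, decoys hide the winner for the rest of the conversation.

\begin{thm}[An upper bound for all distributions]\label{thm:cor-up}
For every distribution and every integer $2\le g\le k$, some auction protocol of cost $O(k+2^{k-g})$ has average-case PAR $2^{O(\sqrt{g\log g})}$.
\end{thm}

\begin{proof}
Let $s=\lceil\sqrt{g\log g}\,\rceil$ and $m=\lceil g/s\rceil$. Divide the $g$ least significant bit positions into $m$ consecutive blocks of length at most $s$, numbered from the least significant. Run the opening with $M=m+1$, and suppose that it ends in duel $j$.

Each value has a \emph{plain bit} and a \emph{masked bit} at each of these positions. For a value in $I_j$, the plain bit is its binary digit. The masked bit is that digit plus $\xi(w)$ modulo $2$, where $w$ is the string of all more significant digits of the $k$-bit value, and $\xi$ is a uniformly random Boolean function on strings of length less than $k$. For decoys, all plain and masked bits are independent and uniform.

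One bidder is the \emph{leader}, initially bidder $1$, and the other is the \emph{trailer}. Round $b$, for $b=1,\dots,m$, is as follows.
\begin{enumerate}
\item The trailer says whether his value is in his layer of index $b$. If so, we finish.
\item The trailer sends his masked bits in block $b$ one at a time, most significant first. The leader compares each with his own masked bit and answers ``same'' or ``different.'' However, a leader whose value is in a layer of index at most $b$ always answers ``same.''
\item At the first answer ``different,'' the trailer sends his plain bit at that position, and the round ends. He becomes the leader if that bit is $1$.
\end{enumerate}
After round $m$, we finish.

\emph{Cost.} The rounds use $O(g)$ bits. If we finish in step 1, there are at most three runs.

Call $(x,y)$ \emph{close} if $x,y\in I_j$ and their top $k-g$ digits agree. For a close input, let $b^*$ be the block containing the most significant digit at which $x$ and $y$ differ, with $b^*=0$ if $x=y$. The masked bits agree above that digit and differ at it. Thus the leader after round $b^*$ is the winner, and all later answers are ``same.''

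All close inputs in a rectangle reached after round $m$ therefore have the same winner. So the values of $I_j$ with any given top $k-g$ digits meet at most two runs. The decoys add at most $2M$ runs. The total cost is $O(k+2^{k-g})$ for every choice of coins.

\emph{Privacy.} Fix an input in the duel. If the winner's value is a decoy, let $p$ be the index of its layer. If the input is close, let $p=b^*+1$. Otherwise, let $p=m+1$.

Neither value is in a layer of index less than $p$. In each round $b<p$, the answer in step 1 is thus no, and the leader compares bits truthfully. Let $T_b$ be the number of positions compared in that round. The winner's messages in the round depend on at most $T_b+1$ of his bits.

From round $p$ until we finish, the winner sends exactly what any member of his layer $p$ would send. Indeed, either he is the leader and answers ``same'' throughout, or he is a trailing decoy and says yes in step 1 of round $p$. Conditioned on the plain and masked bits of the two actual values, Lemma~\ref{lem:hide} therefore applies to layer $p$ with
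\[
\varphi=\prod_{b<p}2^{-(T_b+1)}.
\]

Consider the blocks $b<p$, omitting $b^*$ if the input is close. In these blocks, the differences between the two bidders' masked bits are independent and uniform. If the winner is a decoy, this holds because his own bits are random. Otherwise, it holds because these positions lie below a digit at which $x$ and $y$ differ, so that all of the arguments of $\xi$ are distinct. The corresponding $T_b$ are independent, with $\E[2^{T_b}]\le s+1$. The omitted block has $T_{b^*}\le s$. For every input, the expectation over the coins thus satisfies
\[
\E[\rho]\le8^{m+1}\,2^{s+1}(2s+2)^m=2^{O(\sqrt{g\log g})}.
\]
By Lemma~\ref{lem:opening}, this also holds outside the duels. Average over the given distribution, and fix the coins.
\end{proof}

\subsubsection{The lower bound}

\begin{thm}[A lower bound for correlated values]\label{thm:cor-low}
There are constants $c,g_0>0$ such that, for all integers $g_0\le g\le k$, some distribution forces every auction protocol of cost at most $2^{k-g}$ to have average-case PAR at least $2^{c\sqrt{g\log g}}$.
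\end{thm}

We first define the distribution. Set
\[
r=\Big\lfloor\tfrac1{20}\sqrt{g/\log g}\Big\rfloor,\qquad
\Lambda=2^{2r\lceil\log g\rceil},\qquad
W_i=\Lambda^{10i}\quad(0\le i\le r).
\]
For large enough $g_0$, we have $r\ge1$ and
\begin{equation}\label{eq:params}
W_r\le2^{g/10},\qquad\Lambda\ge g^{2r}\ge24,\qquad\ln\Lambda\ge4\pi g^{1/3}.
\end{equation}
Cut $[0,N/2)$ into consecutive intervals of length $W_i$, called \emph{$i$-blocks}. For $1\le i\le r$, let $D_i$ be uniform on the pairs of values that lie in a common $i$-block. Let $U$ choose an outcome uniformly and then choose an input with that outcome uniformly. Our distribution is the equal mixture of $U,D_1,\dots,D_r$.

Fix a protocol of cost at most $C=2^{k-g}$ with average-case PAR $K$. The expectation of $\rho$ under each component is at most $K'=(r+1)K$. Put $h=20(r+2)K'$.

Call a node \emph{$L$-large} if both of its sides have size at least $N/L$. Let $F(L)$ be the set of nodes that are not $L$-large but have an $L$-large parent. We only use $1\le L\le L^*$, where $L^*=\Lambda^5W_r<N$. In this range, the root is $L$-large and no leaf is. So $F(L)$ is an antichain that partitions the inputs.

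\begin{lem}[A well-behaved block]\label{lem:block}
Suppose that $h\le\Lambda$. There are an $r$-block $Z$ and a set $S\subseteq Z$ with $|S|\ge|Z|/2$ that have the following properties. Here a node is \emph{usable} if it meets $S\times S$ and belongs to $F(L)$ for some $1\le L\le L^*$.
\begin{enumerate}
\item[(a)] Let $A\times B$ be a node, let $z$ be an $i$-block with $i\ge1$, and let $t\in S\cap z$. If $t\in B$, at most $hW_i|A|/N$ rows in $A\cap z$ beat column $t$. If $t\in A$, at most $hW_i|B|/N$ columns in $B\cap z$ beat row $t$.
\item[(b)] For $t\in S$, an antichain of usable nodes that all contain row $t$ has at most $h$ members. The same holds for column $t$.
\item[(c)] For $1\le L\le L^*$, at most $2h^2L$ nodes of $F(L)$ are usable.
\end{enumerate}
\end{lem}

\begin{proof}
The number of leaves is $(2N-1)\E_U[\rho]\le2NK'$. A node $A\times B$ contains at least $\min(|A|,|B|)$ leaves: if $\max A\ge\max B$, every member of $B$ occurs as a price, and otherwise every member of $A$ does. Hence
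\begin{equation}\label{eq:antichain}
\text{an antichain of $L$-large nodes has at most $hL$ members.}
\end{equation}

Call $t<N/2$ \emph{good} if two conditions hold. First, $n(t)\le h$. Second, for each $1\le i\le r$, the sum of $\rho$ over the inputs with price $t$ in the support of $D_i$ is at most $hW_i/2$. The first condition fails for at most $2NK'/h$ values. The support of $D_i$ has $NW_i/2$ inputs, so the second fails for at most $NK'/h$ values for each $i$. At most $N/20$ values are therefore not good. The $r$-blocks in which fewer than half of the values are good cover at most $N/10$ values.

By~(\ref{eq:antichain}), the $L^*$-large nodes lie on at most $hL^*$ paths from the root, so they have at most $2ChL^*$ children. Discard every $r$-block that contains the maximum of a side of one of these children. The discarded blocks cover at most
\[
4ChL^*W_r\le4\cdot2^{k-g}\,W_r^3\le N/10
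\]
values. Since the $r$-blocks cover $N/2$ values, some block $Z$ is not discarded and has at least $|Z|/2$ good values. Let $S$ be the set of these values.

Part (a) follows from~(\ref{eq:side}) and the second condition for goodness.

For (b), a usable node is a child of an $L^*$-large node, and both of its sides meet $Z$. As $Z$ was not discarded, both sides extend above $Z$. If the node contains row $t$ or column $t$, it thus contains a leaf with price $t$. Now use $n(t)\le h$.

For (c), consider the lowest $L$-large nodes among those that meet $S\times S$. There are at most $hL$ of them, by~(\ref{eq:antichain}). Each usable member of $F(L)$ is a child of a node on the path from the root to one of them, say $v$, including $v$ itself. Fix $(s,t)\in S\times S$ in $v$. Every child of a node on this path retains row $s$ or column $t$. By (b), at most $2h$ of these children are usable members of $F(L)$.
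\end{proof}

The next lemma supplies the gain at each scale. It uses Hilbert's inequality~\cite[\S8.12]{HLP}: for real vectors $\zeta$ and $\eta$,
\[
\Big|\sum_{p\ne q}\frac{\zeta_p\eta_q}{p-q}\Big|\le\pi\|\zeta\|_2\|\eta\|_2.
\]
Call a rectangle $X\times Y$ \emph{$\varepsilon$-decided} if the winner becomes constant after deleting at most $\varepsilon\sqrt{|X||Y|}$ rows, or at most that many columns.

\begin{lem}[The gain at one scale]\label{lem:hilbert}
Let $z_1<\dots<z_m$ be disjoint intervals, with $m\ge4$. Let $X_p,Y_p\subseteq z_p$ have sizes $a$ and $b$ for every $p$. If $(\bigcup_pX_p)\times(\bigcup_pY_p)$ is partitioned into $\varepsilon$-decided rectangles $X^u\times Y^u$, then
\[
m\sqrt{ab}\le\frac{\pi}{\ln m}\sum_u\sqrt{|X^u||Y^u|}
+2\sqrt\varepsilon\sum_u\big(|X^u|+|Y^u|\big).
\]
\end{lem}

\begin{proof}
Give each input in $X_p\times Y_q$ mass $1/|p-q|$ if $p\ne q$, and mass $0$ if $p=q$. With $H=\sum_{d=1}^m1/d\ge2$, the total mass is $2abm(H-1)\ge abmH$.

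For a subrectangle $X'\times Y'$, put $\zeta_p=|X'\cap X_p|$ and $\eta_q=|Y'\cap Y_q|$. Its mass is $\sum_{p\ne q}\zeta_p\eta_q/|p-q|$, and
\[
\|\zeta\|_2\|\eta\|_2\le\sqrt{ab|X'||Y'|}.
\]
The symmetric matrix with off-diagonal entries $1/|p-q|$ and zero diagonal has row sums at most $2H$, and hence operator norm at most $2H$. So the mass is at most $2H\sqrt{ab|X'||Y'|}$. If the winner is constant on $X'\times Y'$, then $p-q$ has the same sign in all nonzero terms. Hilbert's inequality then bounds the mass by $\pi\sqrt{ab|X'||Y'|}$.

The deleted part of $X^u\times Y^u$ is a rectangle of area at most $\varepsilon(|X^u|+|Y^u|)^2$. The mass of $X^u\times Y^u$ is therefore at most
\[
\sqrt{ab}\,\Big(\pi\sqrt{|X^u||Y^u|}+2H\sqrt\varepsilon\,(|X^u|+|Y^u|)\Big).
\]
Sum over $u$, divide by $H\sqrt{ab}$, and use $H\ge\ln m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cor-low}]
We show that $h\ge g^{r/3}$, which implies that $K\ge2^{\Omega(\sqrt{g\log g})}$. By~(\ref{eq:params}), we may assume that $h\le\Lambda$. Take $Z$ and $S$ from Lemma~\ref{lem:block}.

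\emph{Pieces.} A \emph{level-$i$ piece} is a triple $(v,X,Y)$ with the following properties. The sets $X,Y\subseteq S$ lie in a common $i$-block, and their sizes are powers of $2$. The node $v$ contains $X\times Y$, and
\[
v\in F(\Lambda^5W_i/w),\qquad\text{where }w=\sqrt{|X||Y|}.
\]
We call $w$ the \emph{weight} of the piece. Since $1\le w\le W_i$, the node $v$ is usable.

We construct a family of pieces at each level $0\le i\le r$. Each piece has a \emph{type}, which lists one pair of sizes for each level from $0$ to $i$, beginning with $(1,1)$ and ending with $(|X|,|Y|)$. Every size is a power of $2$ that is at most $W_r$, so each level has at most $g^{2r}\le\Lambda$ types. Each family will satisfy two invariants.
\begin{enumerate}
\item[(I1)] Distinct pieces whose sets $X$ intersect, or whose sets $Y$ intersect, have incomparable nodes.
\item[(I2)] Distinct pieces with the same type and the same node lie in different $i$-blocks.
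\end{enumerate}
By (I1) and Lemma~\ref{lem:block}(b),
\begin{equation}\label{eq:perimeter}
\sum_{(v,X,Y)}\big(|X|+|Y|\big)\le2h|S|.
\end{equation}
Let $\Psi_i$ be the total weight at level $i$. By~(\ref{eq:perimeter}), $\Psi_i\le h|S|$.

At level $0$, take one piece $(v,\{t\},\{t\})$ for each $t\in S$, where $v\in F(\Lambda^5)$ contains $(t,t)$. The invariants hold, and $\Psi_0=|S|$. Given level $i<r$ with $\Psi_i\ge|S|$, we now construct level $i+1$ with $\Psi_{i+1}\ge g^{1/3}\Psi_i$.

\emph{Grouping.} Put two pieces in the same \emph{group} if they have the same type and node and lie in the same $(i+1)$-block. Discard the groups with fewer than $\Lambda$ pieces. By Lemma~\ref{lem:block}(c), a type whose pieces have weight $w$ has at most
\[
2h^2\,\frac{\Lambda^5W_i}{w}\cdot\frac{|Z|}{W_{i+1}}\le\frac{2|Z|}{\Lambda^3w}
\]
groups. Summing over the types, the discarded weight is at most $2|Z|/\Lambda$.

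\emph{Splitting.} Consider a remaining group $(v,X_p,Y_p)$, $1\le p\le m$, with sizes $(a,b)$. By (I2), its pieces lie in distinct $i$-blocks, so $\Lambda\le m\le\Lambda^{10}$. Put $X=\bigcup_pX_p$ and $Y=\bigcup_pY_p$.

For a node $u$ at or below $v$ that meets $X\times Y$, write the intersection as $X^u\times Y^u$. Round $|X^u|$ and $|Y^u|$ down to powers of $2$, called $a_u$ and $b_u$, and set
\[
L_u=\frac{\Lambda^5W_{i+1}}{\sqrt{a_ub_u}}\in[1,L^*].
\]
Descend from $v$ through these nodes, and stop on each path at the first $u$ that is not $L_u$-large. This happens at a leaf at the latest. The rectangles $X^u\times Y^u$ of the stopping nodes thus partition $X\times Y$.

Each stopping node $u$ belongs to $F(L_u)$. If $u\ne v$, this is because $L_u$ does not decrease along a path. If $u=v$, it is because $v\in F(\Lambda^5W_i/\sqrt{ab})$ and $m\le\Lambda^{10}$ gives $L_v\ge\Lambda^5W_i/\sqrt{ab}$. In either case, the parent of $u$ is $L_u$-large.

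For each stopping node $u$, form a level-$(i+1)$ piece by choosing subsets of $X^u$ and $Y^u$ of sizes $a_u$ and $b_u$. Its type is the group's type followed by $(a_u,b_u)$. Its weight is at least $\frac12\sqrt{|X^u||Y^u|}$.

\emph{The invariants.} Invariant (I1) holds even for the triples $(u,X^u,Y^u)$. Stopping nodes of one group are incomparable. If triples from different groups share a row or a column, then so do two distinct level-$i$ pieces of those groups. The nodes of these pieces are incomparable, and hence so are their descendants. In particular, (\ref{eq:perimeter}) holds for the triples $(u,X^u,Y^u)$ of all groups together.

For (I2), take two new pieces with the same type, node $u$, and $(i+1)$-block. Their groups have the same type, so the nodes of the groups lie in a common antichain $F(L)$. Both of these nodes are at or above $u$, so they coincide. The groups are then equal, and so are the pieces.

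\emph{Growth.} Let $u=A\times B$ be a stopping node. Suppose first that $|A|<N/L_u$. By Lemma~\ref{lem:block}(a), the number of rows of $X^u$ that beat $\min Y^u$ is at most
\[
hW_{i+1}/L_u\le\Lambda^{-4}\sqrt{|X^u||Y^u|}.
\]
Once they are deleted, bidder $2$ wins throughout $X^u\times Y^u$. If instead $|B|<N/L_u$, the same bound holds for the columns of $Y^u$ that beat $\min X^u$, and bidder $1$ wins on the rest. So $X^u\times Y^u$ is $\Lambda^{-4}$-decided.

Apply Lemma~\ref{lem:hilbert} to each remaining group and add the results. Using~(\ref{eq:perimeter}) for the error terms, we get
\[
\Psi_i-\frac{2|Z|}{\Lambda}\le\frac{2\pi}{\ln\Lambda}\,\Psi_{i+1}+\frac{4h|S|}{\Lambda^2}.
\]
The two error terms sum to at most $6|Z|/\Lambda\le|Z|/4\le\Psi_i/2$. By~(\ref{eq:params}),
\[
\Psi_{i+1}\ge\frac{\ln\Lambda}{4\pi}\,\Psi_i\ge g^{1/3}\Psi_i.
\]
After $r$ levels, $g^{r/3}|S|\le\Psi_r\le h|S|$, as required.
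\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from Thm.~\ref{thm:worst} and from Thms.~\ref{thm:ind-low} and~\ref{thm:cor-low} with parameter $\lfloor g\rfloor$. This parameter is large when $c_0$ is.

For the upper bounds, use Thms.~\ref{thm:ind-up} and~\ref{thm:cor-up} with parameter $g'$, and use Thm.~\ref{thm:worst} with $\alpha=2^{g'/2}$. All three protocols cost at most $c_1(k+2^{k-g'})$ for an absolute constant $c_1\ge1$. Take $g'=\lceil g+\log(2c_1)\rceil$. If $c_0\ge4c_1$, then $2\le g'\le k$, and the cost is at most $C$. Since $g'=g+O(1)$, the theorem follows.
\end{proof}

Table~\ref{tab:summary} collects the bounds.

\begin{table}[htp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Budget $2^{k-g}$ & Budget $c_0k$\\ \hline
Hardest product distribution & $\Theta(g)$ & $\Theta(k)$\\ \hline
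Hardest distribution & $2^{\Theta(\sqrt{g\log g})}$ & $2^{\Theta(\sqrt{k\log k})}$\\ \hline
Worst case & $\Theta(2^{g/2})$ & $\Theta(2^{k/2}/\sqrt k)$\\ \hline
\end{tabular}
\caption{Optimal PARs for the two-bidder $2^{nd}$-price auction, for budgets in the range of Thm.~\ref{thm:main}}\label{tab:summary}
\end{table}

\section{Discussion and Future Directions}\label{sec:discussion}

\subsection{Knowledge of the Distribution}

As in the definition of the PAR of a function in~\cite{FJS}, our deterministic average-case protocols may depend on the distribution. The proof of Thm.~\ref{thm:cor-up} uses the distribution only to fix the coins. It thus gives a single public-coin protocol whose expected ratio is $2^{O(\sqrt{g\log g})}$ on every input. By averaging, Thm.~\ref{thm:cor-low} shows that this is optimal up to the constant in the exponent, for budgets in the range of Thm.~\ref{thm:main}.

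\subsection{Open Questions}

\begin{itemize}
\item For correlated values, our bounds match up to a constant factor in the exponent. What is the right constant?
\item Our hard distribution for the millionaires problem is correlated. What is the optimal subjective PAR for the hardest product distribution?
\item We have assumed that bidders follow the protocol. How do the tradeoffs change if doing so must be a dominant strategy?
\item With three or more bidders, ideal regions are no longer rectangles. What replaces Thm.~\ref{thm:main} in that setting?
\end{itemize}

\end{document}
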